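\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\pinit}{p_{\mathrm{init}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Near-Optimal Strategy against Straightforward Bidding in Clock Auctions with Non-Markovian Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a clock auction of $m$ identical items in which a bidder with a concave valuation faces straightforward competitors. Zeroual, Akian, Bechler, Chardy and Gaubert computed the optimal strategy of this bidder when the competitors' total demand is a Markov chain. We remove the Markov assumption at an arbitrarily small loss. For any law of the demand that can be simulated conditionally on its past, we obtain a fraction $1-\varepsilon$ of the optimal value, minus $\varepsilon$ price increments, from $(m/\varepsilon)^{O(1/\varepsilon)}$ simulations. For an explicitly given hidden Markov demand, the additive loss disappears and the running time is polynomial for each fixed $\varepsilon$. When the hidden dimension is bounded, a concise statistic suffices and the time is also polynomial in $1/\varepsilon$; dimension one gives back the Markov theorem. Finally, exact optimization is \#P-hard against two independent Markov competitors, and for some hidden Markov demands every statistic with polynomially many values loses a factor $\Omega(\log m)$.
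\end{abstract}
\maketitle

\section{Introduction}

\subsection{Context}

In a clock auction, the seller raises a unit price until the total demand fits the supply. This format was used in France in 2020 to sell 5G frequencies. All units are paid at the final price, so a bidder may gain by lowering their demand early in order to stop the clock~\cite{ausubel}. The right moment to do so depends on the competitors' valuations, about which the bidder learns as the total demand is announced. A standard model for these competitors is \emph{Straightforward Bidding} (SB), under which a bidder always asks for their preferred quantity at the current price~\cite{milgrom}.

Zeroual, Akian, Bechler, Chardy and Gaubert~\cite{zeroual} formulated the best response to SB competitors as a Partially Observable Markov Decision Process (POMDP). Their main result~\cite[Theorem~15]{zeroual} assumes that the competitors' total demand is a Markov chain. The round, the bidder's last bid and the last observed demand then form a sufficient statistic, and a small Bellman equation gives the optimum. The assumption is restrictive, as these authors point out in their conclusion. They also observe that it fails for independent competitors whose individual demands are Markov chains~\cite[Section~6.2]{zeroual}. Without it, their recursion runs over all histories, whose number can be exponential. This difficulty is specific to the dynamic format: in a sealed-bid uniform-price auction, the best bid against a list of competing bid profiles is a longest path in a small graph~\cite{branzei}.

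General planning methods do not close the gap. Finite-horizon POMDPs are PSPACE-hard~\cite{pt}. Known approximation algorithms are exponential in the rank of the model~\cite{ekm}, quasi-polynomial under an observability assumption~\cite{gmr}, or exponential in the horizon~\cite{kmn}. Building on multilevel Monte Carlo~\cite{giles}, Beck, Jentzen, Kleinberg and Kruse~\cite{beck} solve discounted Bellman equations at a cost polynomial in the inverse accuracy, but their exponent depends on the discount factor and on the number of controls.

More is known for particular problems with arbitrary correlations. Given a simulator, there are additive approximation schemes for optimal stopping~\cite{gc} and for online packing, where the error is proportional to the horizon~\cite{ccg}. AmaniHamedani, Aouad, I\c{s}{\i}k, Kesselheim and Saberi~\cite{amani} recently gave a multiplicative scheme for optimal stopping. It uses probability and value oracles, and its exponent is $O(1/\varepsilon+\log^* R)$ for a horizon $R$. The bidder's problem, however, is not a stopping problem. A reduced bid is placed before the demand of the round is seen, it may fail to end the auction, and it caps all later bids.

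\subsection{Contribution}

We keep the model of~\cite{zeroual}: $m$ identical items, a concave valuation and SB competitors. Our benchmark $\OPT$ is the value of the POMDP, that is, the best expected utility of a strategy that may use the whole history.

Our main result (Theorem~\ref{main}) dispenses with the Markov assumption. Given a conditional simulator of an arbitrary demand, we construct a strategy with expected utility at least $(1-\varepsilon)\OPT-\varepsilon\Delta P$, where $\Delta P$ is the price increment. It uses $(m/\varepsilon)^{O(1/\varepsilon)}$ simulations, whatever the numbers of rounds and of competitors. For an explicitly given hidden Markov demand, it earns $(1-\varepsilon)\OPT$ in time polynomial in the size of the model, for each fixed $\varepsilon$. To our knowledge, this is the first polynomial-time approximation scheme for the problem beyond the Markov case.

The proof rests on two properties of the auction. First, the bidder needs only $O(\varepsilon^{-1}\log(m/\varepsilon))$ decisions, among as many quantities. Second, because bids can only decrease, the Bellman operator is $\sqrt2$-Lipschitz in a suitable Euclidean norm, whatever the number of quantities. These properties allow us to run the multilevel estimator of~\cite{beck} at polynomial cost. Rare events are handled by reweighting trajectories, a device also used in~\cite{amani}.

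We then examine how much of the form of the Markov theorem can be kept. For a fixed hidden dimension, a concise statistic gives a deterministic scheme that is also polynomial in $1/\varepsilon$ (Theorem~\ref{concise}). In dimension one this scheme is exact and reduces to~\cite[Theorem~15]{zeroual}. In dimension two, computing the value or an optimal bid is already \#P-hard (Theorem~\ref{hard}). In unbounded dimension, concise statistics can lose a factor $\Omega(\log m)$ (Theorem~\ref{memory}).

Section~\ref{auction} describes the auction and Section~\ref{pomdp} the optimization problem. Section~\ref{sampled} proves the main theorem. Section~\ref{statistic} deals with bounded hidden dimension and Section~\ref{limits} with the two lower bounds. Section~\ref{models} applies the results to probabilistic models of the competitors. Two technical lemmas are proved in Section~\ref{appendix}.

\section{The clock auction}\label{auction}

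\subsection{Auction mechanism}

There are $n\ge2$ bidders and $m$ identical items. The price at round $t\ge0$ is $p_t=\pinit+t\Delta P$, with $\pinit\ge0$ and $\Delta P>0$. At each round, all bidders simultaneously submit a quantity in $\{0,\dots,m\}$, which may not exceed their previous one. If the total is at most $m$, the auction ends and everyone buys their quantity at unit price $p_t$. Otherwise the total is announced and the next round starts.

One bidder, called \emph{the player}, has the valuation $v(k)=z_1+\dots+z_k$, where $z_1\ge\dots\ge z_m\ge0$. Buying $k$ items at round $t$ gives the player the utility $v(k)-kp_t$. Let $R=\min\{t: p_t\ge z_1\}$, and assume $R\ge1$. No profit is possible from round $R$ on, so the player bids $0$ if this round is reached.

\subsection{Straightforward bidding}

An SB bidder whose valuation has slopes $Z_1\ge\dots\ge Z_m$ demands $\#\{j:Z_j>p_t\}$ at round $t$. Any non-increasing sequence $d_0,\dots,d_{R-1}$ in $\{0,\dots,m\}$ arises in this way: set $d_R=0$ and let $Z_j$ be the price of the first round $t$ with $d_t<j$.

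The $n-1$ competitors play SB with random, possibly correlated, valuations. We write $\delta_t$ for their total demand, with the convention $\delta_{-1}=(n-1)m$, and we call $S_t=m-\delta_t$ the \emph{residual supply}. A bid $u$ ends the auction at round $t$ exactly when $u\le S_t$. Our algorithms use only two features of SB: the sequence $(S_t)$ is non-decreasing, and it does not depend on the player's bids. In particular, it remains defined after the auction has ended.

\subsection{Playing against SB competitors}

We introduce
\[
\sigma_t=\#\{j:z_j>p_t\},\qquad U(k,t)=\sum_{j=1}^k(z_j-p_t)^+,\qquad f_t=U(m,t).
\]
Thus $\sigma_t$ is the player's own SB bid, and $U(k,t)$ is the best utility obtainable from at most $k$ items at price $p_t$.

\begin{lemma}\label{utility}
The function $U$ is non-decreasing in $k$ and non-increasing in $t$. Moreover:
\begin{enumerate}
\item[(i)] $U(k,t)=v(k\wedge\sigma_t)-(k\wedge\sigma_t)p_t\ge v(k)-kp_t$, and $U(k,t)/k$ is non-increasing in $k\ge1$;
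\item[(ii)] $f_{t+1}\ge f_t-m\Delta P$; $f_t>0$ if and only if $t<R$; and $f_t>\Delta P$ for $t\le R-2$;
\item[(iii)] $U(k,t')\ge (f_{t'}/f_t)\,U(k,t)$ for $t\le t'<R$.
\end{enumerate}
\end{lemma}

The proof is in Section~\ref{appendix}. Item (iii) says that the single sequence $(f_t)$ controls the cost of waiting for all quantities at once. The next lemma is a pathwise form of the observation, made in~\cite[Lemma~19]{zeroual}, that bidding above SB is useless.

\begin{lemma}\label{cap}
Let $\kappa_0\ge\kappa_1\ge\cdots$ belong to $\{0,\dots,m\}$. If the player bids $\kappa_t\wedge\sigma_t$ at each round $t$, their utility is non-negative, and it is at least $U(\kappa_s,s)$ for every $s<R$ such that $\kappa_s\le S_s$.
\end{lemma}

\begin{proof}
If the auction ends at round $\tau$, the utility is $U(\kappa_\tau,\tau)\ge0$. If $\kappa_s\le S_s$, then $\tau\le s$, and $U(\kappa_\tau,\tau)\ge U(\kappa_s,s)$ by monotonicity.
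\end{proof}

\section{POMDP model}\label{pomdp}

Before bidding at round $t$, the player knows the \emph{history} $h_t=(\delta_0,\dots,\delta_{t-1})$. A \emph{strategy} is a non-increasing sequence of bids $u_t\in\{0,\dots,m\}$, where $u_t$ is a function of $h_t$ and possibly of a random seed independent of the demand. Earlier bids are functions of the same data, so they need not be recorded. Let $\tau$ be the first round $t<R$ with $u_t\le S_t$, with $\tau=R$ and $u_R=0$ if there is none. The value of the problem is
\[
\OPT=\max_{(u_t)}\ \E\big[v(u_\tau)-u_\tau p_\tau\big],
\]
and a deterministic strategy attains it.

Let $T$ be the first round $t<R$ with $S_t\ge1$, with $T=R$ if there is none, and let $W=U(1,T)$. Bidding for one item throughout earns $W$, so
\begin{equation}\label{baseline}
\E[W]\le\OPT .
\end{equation}
No strategy has positive utility when $W=0$. We therefore assume $\E[W]>0$, as otherwise SB is optimal.

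The law of the demand can be presented in two ways.

\begin{definition}
A \emph{simulator} takes a history $h_t$ of positive probability and returns a fresh sample of $(\delta_t,\dots,\delta_{R-1})$ from its conditional law given $h_t$.
\end{definition}

\begin{definition}
The demand is \emph{hidden Markov of dimension $r$} if there are unobserved variables $Y_t\in\{1,\dots,r\}$, with $Y_{-1}=1$, such that $(\delta_t,Y_t)$ is a Markov chain. Such a demand is given explicitly by $r\times r$ matrices $P_t(\delta,\delta')$, for $0\le t<R$ and $\delta'\le\delta$. The entry $(i,j)$ is the probability of moving from $(\delta,i)$ at round $t-1$ to $(\delta',j)$ at round $t$.
\end{definition}

Running times count arithmetic operations, comparisons and draws from explicit finite distributions.

The assumption of~\cite{zeroual} is $r=1$. In our notation, their theorem states that the optimal value at round $t$ of an open auction is then $\varphi_t(u_{t-1},\delta_{t-1})$, where $\varphi_R=0$ and
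\begin{equation}\label{markov}
\varphi_t(k,\delta)=\max_{u\le k}\sum_{\delta'\le\delta}P_t(\delta,\delta')\times
\begin{cases}v(u)-up_t&\text{if }u+\delta'\le m,\\ \varphi_{t+1}(u,\delta')&\text{otherwise.}\end{cases}
\end{equation}

\section{Sampled Bellman strategy}\label{sampled}

\begin{theorem}\label{main}
There is an absolute constant $c$ such that the following holds for all $0<\varepsilon\le1/2$.
\begin{enumerate}
\item[(a)] Let the demand have an arbitrary law, given by a simulator. There is a randomized strategy with expected utility at least
\[(1-\varepsilon)\OPT-\varepsilon\Delta P\]
which, over the whole auction, makes at most $(m/\varepsilon)^{c/\varepsilon}$ calls to the simulator and $(m/\varepsilon)^{c/\varepsilon}\poly(m,R)$ other operations.
\item[(b)] Let the demand be hidden Markov of arbitrary dimension $r$, given explicitly. There is a randomized strategy with expected utility at least $(1-\varepsilon)\OPT$ which runs in time $(m/\varepsilon)^{c/\varepsilon}\poly(n,m,r,R)$.
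\end{enumerate}
\end{theorem}

We first replace the auction by a game with few stages, and then estimate the Bellman values of this game along the observed history only. Throughout the section,
\[
\eta=\varepsilon/5,\qquad L=1+\lceil\log_{1+\eta}(m/\eta)\rceil=O\big(\varepsilon^{-1}\log(m/\varepsilon)\big).
\]

\subsection{A game with few stages}

Define $q_1=1$ and $q_{a+1}=\lfloor(1+\eta)q_a\rfloor+1$, and let $A$ be the last index with $q_A\le m$. We call $1,\dots,A$ the \emph{levels}. Since $q_{a+1}>(1+\eta)q_a$, we have $A\le L$. For an integer $1\le k\le m$, the largest $q_a\le k$ satisfies $k\le q_{a+1}-1\le(1+\eta)q_a$.

Next, set
\[
t^\circ=\min\{t:f_t\le m\Delta P/\eta\},\qquad \theta=\min(T+1,t^\circ).
\]
By Lemma~\ref{utility}(ii), $f_{R-1}\le m\Delta P$, so $\theta\le t^\circ\le R-1$. The event $\{\theta=t\}$ is determined by $h_t$. Starting from $s_1=\theta$, define
\[
t_i=\max\{t:f_t\ge f_{s_i}/(1+\eta)\},\qquad s_{i+1}=t_i+1,
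\]
and stop at the first index $\ell$ such that $t_\ell=R-1$ or $\ell=L$. The \emph{decision rounds} $t_1<\dots<t_\ell$ are functions of $\theta$.

\begin{lemma}\label{tail}
On every trajectory, $f_\theta\le mW+m\Delta P/\eta$, and $f_t\le\eta W$ for all $t>t_\ell$.
\end{lemma}

\begin{proof}
If $\theta=t^\circ$, then $f_\theta\le m\Delta P/\eta$. Otherwise $\theta=T+1$ and $f_\theta\le mU(1,\theta)\le mW$. This proves the first claim.

The second claim is clear if $t_\ell=R-1$. Otherwise $\ell=L$ and $s_L\le t_L\le R-2$. Since $f_{s_{i+1}}<f_{s_i}/(1+\eta)$, we get
\[
\Delta P<f_{s_L}\le(1+\eta)^{-(L-1)}f_\theta\le(\eta/m)f_\theta .
\]
Hence $\theta\ne t^\circ$, so $f_\theta\le mW$, and $f_t\le f_{s_L}\le\eta W$ for $t>t_\ell$.
\end{proof}

\begin{definition}
The \emph{reduced game} has stages $i=1,\dots,\ell$. At stage $i$, the player knows $H_i=h_{t_i}$ and chooses a level $a_i\le a_{i-1}$, where $a_0=A$. The game ends at the first stage $i$ such that $q_{a_i}\le S_{t_i}$, with gain $G=U(q_{a_i},t_i)$. If there is no such stage, $G=0$.
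\end{definition}

Only the decisions are coarsened: $H_i$ contains every demand observed so far.

\begin{proposition}\label{reduction}
Every strategy of the reduced game yields a strategy in the auction whose utility is at least $G$ on every trajectory. Moreover, some strategy of the reduced game has $\E[G]\ge(1-4\eta)\OPT$.
\end{proposition}

\begin{proof}
For the first claim, put $\kappa_t=m$ for $t<t_1$, and afterwards $\kappa_t=q_{a_i}$, where $t_i$ is the last decision round not after $t$. The player can compute $\kappa_t$ from $h_t$ and the seed, and bids $\kappa_t\wedge\sigma_t$. Lemma~\ref{cap} gives the claim.

For the second claim, fix an optimal deterministic strategy $(u_t)$, with final round $\tau$ and utility $g$. The quantity $k_i=u_{\tau\wedge t_i}$ is a function of $H_i$ and is non-increasing in $i$. Let $a_i$ be the largest level with $q_{a_i}\le\max(k_i,1)$. By~\eqref{baseline}, it suffices to show that on every trajectory
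\begin{equation}\label{pathwise}
G\ge(1-3\eta)g-\eta W .
\end{equation}

This is clear if $g\le\eta W$, so suppose that $g>\eta W$. Then $k=u_\tau\ge1$ and $T\le\tau<R$. As $g\le f_\tau$, Lemma~\ref{tail} gives $\tau\le t_\ell$. Let $j$ be the first index with $t_j\ge\tau$. We have $k_j=k$ and $q_{a_j}\le k\le S_\tau\le S_{t_j}$, so the reduced game ends at stage $j$ or before. By Lemma~\ref{utility},
\[
G\ge U(q_{a_j},t_j)\ge\frac{U(k,t_j)}{1+\eta}
\ge\frac{f_{t_j}}{f_\tau}\,\frac{U(k,\tau)}{1+\eta}
\ge\frac{f_{s_j}}{f_\tau}\,\frac{g}{(1+\eta)^2}.
\]
There are two cases.
\begin{enumerate}
\item If $\tau\ge\theta$, then $\tau\ge s_j$, and $f_{s_j}\ge f_\tau$.
\item If $\tau<\theta$, then $j=1$, and $\theta=\tau+1$ because $\theta\le T+1$. Also $\tau<t^\circ$, so $m\Delta P<\eta f_\tau$. Hence $f_{s_1}\ge f_\tau-m\Delta P\ge(1-\eta)f_\tau$.
\end{enumerate}
Since $(1-\eta)/(1+\eta)^2\ge1-3\eta$, inequality~\eqref{pathwise} follows.
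\end{proof}

\subsection{Normalized Bellman equation}

Put $H_{\ell+1}=h_{t_\ell+1}$. Each $H_i$ determines $\theta$, so $\ell$ and the decision rounds are constants once we condition on it. Define the weight
\[
w=f_\theta\ \text{ in case (a)},\qquad w=mW\ \text{ in case (b)},
\]
and let $\QQ$ be the probability with density $w/\E[w]$ with respect to the true law $\PP$. If $q_a\le S_{t_i}$, then $T\le t_i$. Hence, in both cases, $w$ is then positive, is determined by $H_{i+1}$, and is at least $U(q_a,t_i)$. In particular $0\le G\le w$, and
\begin{equation}\label{change}
\E[G]=\E[w]\;\E_\QQ[G/w].
\end{equation}

\begin{lemma}\label{sampling}
Let $\QQ(H_i=h)>0$. One can sample $H_{i+1}$ from $\QQ(\,\cdot\mid H_i=h)$ with one simulator call in case (a), and in time $\poly(n,m,r,R)$ in case (b).
\end{lemma}

\begin{proof}
The event $\{H_i=h\}$ just says that the demand sequence begins with $h$. In case (a), $w$ is constant on this event, so $\QQ$ and $\PP$ have the same conditional law.

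In case (b), let $\chi_t(\delta,\delta')$ equal $U(1,t)$ if $\delta\ge m>\delta'$, and $1$ otherwise. The demand is non-increasing and $\delta_{-1}\ge m$, so
\[
W=\mathbf 1(\delta_{R-1}<m)\prod_{t=0}^{R-1}\chi_t(\delta_{t-1},\delta_t).
\]
Given $h$, the $\QQ$-probability of a trajectory of $(\delta_t,Y_t)$ is therefore proportional to a product of known non-negative factors, each involving at most two consecutive states. A backward pass computes, for each round and state, the total weight of all continuations. A forward pass then draws each state with probability proportional to its factor times this weight. Both passes take $O(R(nmr)^2)$ operations.
\end{proof}

For $x\in\mathbb R^A$, define $F_i(H_{i+1},x)\in\mathbb R^A$ by
\[
F_i(H_{i+1},x)_a=\begin{cases}U(q_a,t_i)/w&\text{if }q_a\le S_{t_i},\\ \max_{a'\le a}x_{a'}&\text{otherwise.}\end{cases}
\]
The Bellman equation of the reduced game under $\QQ$ is $C_{\ell+1}=0$ and
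\begin{equation}\label{bellman}
C_i(h)=\E_\QQ\big[F_i\big(H_{i+1},C_{i+1}(H_{i+1})\big)\,\big|\,H_i=h\big]\in[0,1]^A .
\end{equation}
The coordinate $C_i(h)_a$ is the normalized value of choosing level $a$ at stage $i$.

To average errors we need a Euclidean norm. In the usual one, the Lipschitz constant of $F_i$ can be $\sqrt A$, and paying this factor at each of $L$ stages would not be polynomial in $m$. We use instead
\[
\|x\|^2=\sum_{a=1}^A2^{-a}x_a^2,\qquad\text{for which}\qquad\|x\|\le\|x\|_\infty\le2^{A/2}\|x\|.
\]
The factor $2^{A/2}$ will be paid only once.

\begin{lemma}\label{lipschitz}
For all $H$, $x$ and $y$, we have $\|F_i(H,x)-F_i(H,y)\|\le\sqrt2\,\|x-y\|$.
\end{lemma}

\begin{proof}
The square of coordinate $a$ of the difference is at most $\sum_{a'\le a}(x_{a'}-y_{a'})^2$. Multiply by $2^{-a}$, sum over $a$, and use $\sum_{a\ge a'}2^{-a}\le2\cdot2^{-a'}$.
\end{proof}

\subsection{Estimating the Bellman values}

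The following estimator is a finite-horizon version of the scheme of~\cite{beck}.

\begin{definition}
Set $\hat C_{i,N}(h)=0$ if $N=0$ or $i=\ell+1$. Otherwise, $\hat C_{i,N}(h)$ is the sum, over $j=0,\dots,N-1$, of the average of $16^{N-j}$ independent copies of a random vector $D_j$. To produce one copy, draw $H$ from the law of $H_{i+1}$ under $\QQ(\,\cdot\mid H_i=h)$ and put
\[
D_0=F_i(H,0),\qquad
D_j=F_i\big(H,\hat C_{i+1,j}(H)\big)-F_i\big(H,\hat C_{i+1,j-1}(H)\big)\quad(j\ge1).
\]
Every recursive call uses fresh randomness.
\end{definition}

\begin{lemma}\label{estimator}
If $\QQ(H_i=h)>0$, then computing $\hat C_{i,N}(h)$ takes fewer than $48^N$ samples, and
\[
\big(\E\|\hat C_{i,N}(h)-C_i(h)\|^2\big)^{1/2}\le8^{\ell+1-i}\,2^{-N}.
\]
\end{lemma}

Lemma~\ref{estimator} is proved in Section~\ref{appendix}.

\begin{definition}
Let $N=5L+\lceil\log_2(m/\eta^2)\rceil$. At stage $i$, the \emph{sampled Bellman strategy} computes $\hat C_{i,N}(H_i)$ and chooses a level $a_i\le a_{i-1}$ whose coordinate is largest. It bids in the auction as in Proposition~\ref{reduction}. If the observed history has $\QQ$-probability zero, it keeps its level. This can occur only in case (b), where the backward pass of Lemma~\ref{sampling} detects it.
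\end{definition}

\begin{proof}[Proof of Theorem~\ref{main}]
For any strategy of the reduced game, let
\[
\Gamma_i=\max_{a\le a_{i-1}}C_i(H_i)_a-C_i(H_i)_{a_i}\ge0
\]
if stage $i$ is reached, and $\Gamma_i=0$ otherwise. Given $H_i$, the future demand is independent of the seed, under $\QQ$ as under $\PP$. Applying~\eqref{bellman} at each stage and summing, we obtain
\begin{equation}\label{telescope}
\E_\QQ[G/w]=\E_\QQ\big[\max_aC_1(H_1)_a\big]-\sum_{i=1}^L\E_\QQ[\Gamma_i].
\end{equation}
Applied to the strategy of Proposition~\ref{reduction}, equations~\eqref{change} and~\eqref{telescope} show that the first term on the right is at least $(1-4\eta)\OPT/\E[w]$.

For the sampled Bellman strategy, $\Gamma_i\le2\|\hat C_{i,N}(H_i)-C_i(H_i)\|_\infty$ whenever stage $i$ is reached. By Lemma~\ref{estimator} and $A,\ell\le L$,
\[
\sum_{i=1}^L\E_\QQ[\Gamma_i]\le2L\cdot2^{L/2}\,8^L\,2^{-N}\le2^{5L-N}\le\eta^2/m .
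\]
The expected utility of this strategy is thus at least
\[
(1-4\eta)\OPT-(\eta^2/m)\,\E[w].
\]
In case (a), Lemma~\ref{tail} and~\eqref{baseline} give $\E[w]\le m\OPT+m\Delta P/\eta$. In case (b), $\E[w]\le m\OPT$. Since $4\eta+\eta^2\le\varepsilon$, both guarantees follow.

The strategy draws at most $L\cdot48^N$ samples. As $N=O(L)$, this number is $2^{O(L)}=(m/\varepsilon)^{O(1/\varepsilon)}$. Each sample is obtained from Lemma~\ref{sampling} and processed in $\poly(m,R)$ operations.
\end{proof}

\begin{remark}
Some additive term is needed in (a), because a simulator does not reveal rare events; see~\cite{ccg,amani} for similar observations. Take $m=2$, $R=1$ and $z_1=z_2$. For $s\in\{1,2\}$, consider the law under which $S_0=s$ with probability $\lambda$ and $S_0=0$ otherwise. As $\lambda\to0$, a bounded number of calls cannot tell the two laws apart. A player who bids $1$ with probability $q$ then earns, in the limit, a fraction $q$ of $\OPT$ when $s=1$ and at most $1-q/2$ when $s=2$. One of these fractions is at most $2/3$.
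\end{remark}

\section{Concise statistics}\label{statistic}

The sampled Bellman strategy reads the whole history. When the hidden dimension $r$ is small, one can instead extend~\eqref{markov} by a rounded belief. Discretizing beliefs or likelihood ratios is a standard technique~\cite{ekm,fll,amani}. Here Lemma~\ref{cap} makes all gains non-negative, so that the error is multiplicative.

Let $\rho=\varepsilon/R$. For a non-zero row vector $y\in\mathbb R_+^r$, let $[y]$ be obtained by rounding each non-zero coordinate of $y/\|y\|_\infty$ down to an integer power of $1+\rho$. Coordinatewise,
\begin{equation}\label{rounding}
\|y\|_\infty[y]\le y\le(1+\rho)\|y\|_\infty[y].
\end{equation}
The player starts from $b_0=(1,0,\dots,0)$ and updates $b_{t+1}=[b_tP_t(\delta_{t-1},\delta_t)]$. Define $\varphi_R=0$ and
\begin{equation}\label{rounded}
\varphi_t(k,\delta,b)=\max_{u\le k\wedge\sigma_t}\sum_{\delta'\le\delta}
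\begin{cases}\|y\|_1\,(v(u)-up_t)&\text{if }u+\delta'\le m,\\ \|y\|_\infty\,\varphi_{t+1}(u,\delta',[y])&\text{otherwise,}\end{cases}
\end{equation}
where $y=bP_t(\delta,\delta')$ and terms with $y=0$ are omitted.

\begin{theorem}\label{concise}
Let the demand be hidden Markov of dimension $r$, let $\pi$ be its smallest non-zero transition probability, and let $0<\varepsilon\le1/2$. At each round, $b_t$ takes at most $r\Lambda^{r-1}$ values, where $\Lambda=O(R^2\varepsilon^{-1}\log(2r/\pi))$. Bidding a maximizer of~\eqref{rounded} at $(u_{t-1},\delta_{t-1},b_t)$, with $u_{-1}=m$, earns at least $(1-\varepsilon)\OPT$ in expectation. For fixed $r$, this strategy is computed deterministically in time polynomial in $n$, $m$, $R$, $\log(2/\pi)$ and $1/\varepsilon$. For $r=1$, it is optimal and $\varphi_t$ is the exact value at every round.
\end{theorem}

\begin{proof}
Since $\|b_tP_t(\delta,\delta')\|_\infty\le r$ and $1+\rho\le2$, an induction shows that the non-zero coordinates of $b_t$ are at least $(\pi/2r)^t$. Each coordinate thus takes at most $\Lambda=2+R\log_{1+\rho}(2r/\pi)$ values, and one of them equals $1$. This gives the number of states and the running time.

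For $b\in\mathbb R^r_+$, let $\psi_t(k,\delta,b)$ be the maximum of
\[
\sum_{i=1}^r b_i\,\E[\text{utility}\mid\delta_{t-1}=\delta,\ Y_{t-1}=i]
\]
over strategies that start at round $t$ with bids at most $k$. Then $\OPT=\psi_0(m,\delta_{-1},b_0)$. By Lemma~\ref{cap}, we may restrict the maximum to strategies that never bid above SB, whose utilities are non-negative. Hence $\psi_t$ is non-decreasing and positively homogeneous in $b$. Conditioning on $\delta_t$ shows that $\psi$ satisfies~\eqref{rounded} with $\psi_{t+1}(u,\delta',y)$ in the second line. The right inequality of~\eqref{rounding} and backward induction then give $\psi_t\le(1+\rho)^{R-t}\varphi_t$.

Let $J_t(k,\delta,b)\in\mathbb R_+^r$ be the column vector whose $i$th entry is the expected utility of our strategy, started from the statistic $(k,\delta,b)$, when $Y_{t-1}=i$. If the strategy meets $y=0$, we let it bid $0$. The product $bJ_t(k,\delta,b)$ is the sum in~\eqref{rounded} at the chosen $u$, with $yJ_{t+1}(u,\delta',[y])$ in the second line. The left inequality of~\eqref{rounding} and backward induction give $bJ_t(k,\delta,b)\ge\varphi_t(k,\delta,b)$. The expected utility is therefore at least $(1+\rho)^{-R}\OPT\ge(1-\varepsilon)\OPT$.

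If $r=1$, then $b_t=1$ and $y=\|y\|_\infty[y]$, so $J_t=\varphi_t=\psi_t$. Equation~\eqref{rounded} is then~\eqref{markov} with bids capped at $\sigma_t$, which does not change the values.
\end{proof}

\section{Limits}\label{limits}

The Markov theorem gives a solution that is both exact and concise. We show that neither property extends in general.

For exactness, we use the following result of Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan and Vinodchandran~\cite{tv}. Given two product distributions $\mu_0,\mu_1$ on $\{0,1\}^N$ with rational marginals, it is \#P-hard to compute their total variation distance $D=\sum_x(\mu_0(x)-\mu_1(x))^+$.

\begin{theorem}\label{hard}
Computing $\OPT$, and computing an optimal opening bid, are \#P-hard under Turing reductions. This holds for a linear valuation and two independent SB competitors whose demands are Markov chains with rational transition probabilities, and whose total demand is hidden Markov of dimension $2$.
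\end{theorem}

\begin{proof}
Take $m=2N+3$, $p_t=t$ and $v(k)=(N+2)k$. The last profitable round is $N+1$, where each item earns $1$. Fix a rational $\lambda\in[0,1)$, and let $\alpha,\alpha'$ be independent bits, each equal to $0$ with probability $2/3$.
\begin{itemize}
\item With probability $\lambda$, the first competitor is \emph{absent} and always demands $0$. Otherwise, they draw $x$ from $\mu_\alpha$, demand $2N+2+\alpha-2(x_1+\dots+x_t)$ at each round $t\le N$, and demand $\alpha$ at round $N+1$.
\item The second competitor demands $m-1+\alpha'$ up to round $N$, and $m-2$ at round $N+1$.
\end{itemize}
These demands are independent and non-increasing. Both are Markov chains, because the parity of a present first competitor's demand is $\alpha$. Taking $Y_t=1+\alpha'$ shows that the total is hidden Markov of dimension $2$. The first competitor is present if and only if $\delta_0>m$, so the player learns this after round $0$.

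Suppose that the first competitor is present. The auction lasts until round $N+1$, where the residual supply is $2-\alpha$. By then the player has learned exactly $x$ and $\alpha+\alpha'$. The opening bid $1$ earns $1$. After an opening bid of at least $2$, the player can earn $2$ if $\alpha+\alpha'=0$, and $1$ if $\alpha+\alpha'=2$. If $\alpha+\alpha'=1$, then $\alpha$ is uniform, and the best choice between the final bids $1$ and $2$ earns
\[
\sum_x\max\Big(\frac{\mu_0(x)+\mu_1(x)}2,\ \mu_0(x)\Big)=1+\frac D2 .
\]
These three events have probabilities $4/9$, $1/9$ and $4/9$, so the average is $(13+2D)/9$. For $\lambda=0$ this is $\OPT$, which proves the first claim.

Suppose that the first competitor is absent. If $\alpha'=0$, the opening bid $1$ earns $N+2$, while the best continuation of a larger one earns $N+1$. If $\alpha'=1$, these gains are $1$ and $2$ respectively. Overall, the advantage of the opening bid $1$ over any larger one is
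\[
\frac\lambda3-(1-\lambda)\,\frac{4+2D}9 ,
\]
and the opening bid $0$ is never optimal. For a rational $D'\in[0,1]$ and $\lambda=(4+2D')/(7+2D')$, the advantage has the sign of $D'-D$. An optimal opening bid therefore certifies either $D\le D'$ or $D\ge D'$. Now $D$ is an integer multiple of the inverse of the product of all denominators in the input, so bisection finds it with polynomially many queries.
\end{proof}

We say that a strategy \emph{uses a statistic with $M$ values} if $u_t=\beta_t(\xi_t)$ and $\xi_{t+1}=\gamma_t(\xi_t,\delta_t)$, where $\xi_0$ is fixed, each $\xi_t$ lies in a set of size $M$, and the maps $\beta_t,\gamma_t$ are arbitrary. The strategy of~\cite{zeroual} has this form with $\xi_t=(u_{t-1},\delta_{t-1})$. The next proof adapts the usual argument for the index problem in one-way communication~\cite{knr}.

\begin{theorem}\label{memory}
For infinitely many $m$, there is an instance with $n=3$, $R\le m$ and a hidden Markov demand of dimension at most $m$, in which every strategy using a statistic with at most $2^{m^{1/5}}$ values earns at most $20\,\OPT/\log_2m$ in expectation.
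\end{theorem}

\begin{proof}
For an integer $d\ge1$, take $N=8^d$, $m=(d+2)N$, $p_t=t$ and $v(k)=(N+2)k$. Then $R=N+2\le m\le32^d$. Let $x_1,\dots,x_N$ be independent, with values in $\{0,\dots,d\}$ and $\PP(x_i\ge j)=2^{-j}$ for $0\le j\le d$. Let $I$ be independent of them and uniform on $\{1,\dots,N\}$. Set
\begin{align*}
\delta_t&=m+N+(d+1)(N-t)-x_{t+1}\qquad(0\le t<N),\\
\delta_N&=m+I,\qquad \delta_{N+1}=m-2^{x_I}.
\end{align*}
This sequence is non-increasing and lies in $[0,2m]$. It is produced by two SB competitors who demand $\delta_t\wedge m$ and $(\delta_t-m)^+$. Given $(I,x_I)$, its terms are independent, so it is hidden Markov of dimension $(d+1)N\le m$.

The auction cannot end before round $N+1$, where a bid $u$ earns $u\,\mathbf 1(u\le2^{x_I})$. The history reveals $x_I$, so $\OPT=\E[2^{x_1}]=1+d/2$.

Consider a statistic with at most $2^{m^{1/5}}\le2^{2^d}$ values. The variable $\xi_N$ depends only on $x$. Since the $x_i$ are independent, their mutual informations with $\xi_N$ sum to at most $2^d\ln2$. Let $\Delta_i$ be the total variation distance between the law of $(x_i,\xi_N)$ and the product of its marginals. Pinsker's and Jensen's inequalities give
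\[
\frac1N\sum_{i=1}^N\Delta_i\le\sqrt{\frac{2^d\ln2}{2N}}\le2^{-d}.
\]
Given $I=i$, the final bid is a function of $\xi_N$ and the utility lies in $[0,2^d]$. Under the product law, its expectation would be at most $\max_uu\,\PP(2^{x_i}\ge u)=1$. Under the true law, it is thus at most $1+2^d\Delta_i$. Averaging over $i$, the strategy earns at most $2=4\,\OPT/(d+2)$, and $\log_2m\le5d$.
\end{proof}

Theorem~\ref{main}(b) applies to these instances. On them, the sampled Bellman strategy outperforms every strategy based on the statistic of~\cite{zeroual} by a factor $\Omega(\log m)$.

\section{Probabilistic models}\label{models}

The Markov property is verified in~\cite[Section~6]{zeroual} for two models: independent uniform slopes with a common range, and exponential gaps between the slopes of the aggregated competitor. We now treat natural variants in which it need not hold.

\subsection{Markov competitors and unknown parameters}

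\begin{corollary}\label{examples}
For each fixed $\varepsilon$, a strategy earning at least $(1-\varepsilon)\OPT$ in expectation runs in polynomial time in each of the following cases:
\begin{enumerate}
\item[(i)] the number of competitors is fixed, and their demands are independent, explicitly given Markov chains;
\item[(ii)] the total demand is an explicitly given mixture of any finite number of Markov chains.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), let $Y_t$ list the demands of $n-2$ competitors, so that $r=(m+1)^{n-2}$. In case (ii), let $Y_t$ be the index of the chain. Apply Theorem~\ref{main}(b).
\end{proof}

For fixed $n$, case (i) covers the model with one exponential valuation per competitor, which was set aside in~\cite[Section~6.2]{zeroual} because its total demand is not Markov. Case (ii) covers the uniform and exponential models when their parameter is unknown and has a finitely supported prior.

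\subsection{Independent slopes with different laws}

Suppose that the competitors' $M=(n-1)m$ slopes are drawn independently, from arbitrary laws, and then sorted within each competitor. Let $e_j$ be the first round at which the price reaches the $j$th draw, truncated at $R$. The input consists of the rational numbers $\PP(e_j=t)$.

\begin{proposition}
In this model, for each fixed $\varepsilon$, a strategy earning at least $(1-\varepsilon)\OPT-\varepsilon\Delta P$ in expectation runs in time polynomial in the input size, for any number of competitors.
\end{proposition}

\begin{proof}
Given $h_t$, form an $M\times M$ matrix with one row per draw $j$. For each $0\le s<t$, it has $\delta_{s-1}-\delta_s$ columns with entries $\PP(e_j=s)$. Its remaining $\delta_{t-1}$ columns have entries $\PP(e_j\ge t)$. Every assignment of the draws to these groups of columns corresponds to the same number of perfect matchings. Hence a matching drawn with probability proportional to its weight gives the conditional law of $(e_j\wedge t)_j$. The values $e_j\ge t$ are then completed independently.

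The permanent of a non-negative matrix has a fully polynomial randomized approximation scheme~\cite{jsv}. By self-reducibility~\cite{jvv}, the matching can be drawn within total variation distance $\zeta$ in time polynomial in the input size and $1/\zeta$.

Run the strategy of Theorem~\ref{main}(a) with accuracy $\varepsilon/2$, so that $\eta=\varepsilon/10$. Let $K$ bound its number of calls, and take $\zeta=\eta^2/(mK)$. Given the true demand, this run can be coupled with a run using an exact simulator so that they differ with probability at most $\eta^2/m$. No call is made before round $\theta$, so their utilities differ by at most $f_\theta$. By Lemma~\ref{tail} and~\eqref{baseline}, the additional loss is at most $\eta^2\OPT+\eta\Delta P\le(\varepsilon/2)(\OPT+\Delta P)$.
\end{proof}

\section{Conclusion}

Near-optimal bidding against SB competitors does not require a Markov demand. A conditional simulator suffices, up to a small fraction of a price increment, and explicit hidden Markov models admit a polynomial-time approximation scheme. By contrast, exact optimization is \#P-hard in hidden dimension two, and concise statistics fail in large dimension.

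Theorem~\ref{main} is a complexity result. Its exponent is large, we have not tried to reduce it, and we have run no numerical experiments. We do not know whether the dependence on $1/\varepsilon$ can be made polynomial in unbounded hidden dimension, nor whether Corollary~\ref{examples}(i) holds for an unbounded number of competitors. The reduction also uses the concavity of the player's valuation and the fact that competitors do not react to the player's bids. Complementarities and reactive competitors are left for future work.

\section{Appendix}\label{appendix}

\subsection{Proof of Lemma~\ref{utility}}

The terms $(z_j-p_t)^+$ are non-negative, non-increasing in $j$ and in $t$, and positive exactly for $j\le\sigma_t$. This gives the monotonicity of $U$ and item (i).

Each term decreases by at most $\Delta P$ per round, and $f_t>0$ if and only if $z_1>p_t$. For $t\le R-2$, we have $f_t\ge z_1-p_t>p_{R-1}-p_t\ge\Delta P$. This gives (ii).

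For (iii), put $x_j=(z_j-p_t)^+$ and $y_j=(z_j-p_{t'})^+$. We claim that $y_ix_j\ge y_jx_i$ for $i\le j$. This is clear if $y_j=0$. Otherwise $y_ix_j-y_jx_i=(p_{t'}-p_t)(z_i-z_j)\ge0$. Summing over $i\le k<j$ gives
\[
U(k,t')\big(f_t-U(k,t)\big)\ge\big(f_{t'}-U(k,t')\big)U(k,t),
\]
that is, $U(k,t')f_t\ge f_{t'}U(k,t)$. \qed

\subsection{Proof of Lemma~\ref{estimator}}

Let $c_N$ be the largest number of samples used by an estimator of index $N$, with $c_0=c_{-1}=0$. If $1+c_j\le48^j$ for all $0\le j<N$, then
\[
c_N\le\sum_{j=0}^{N-1}16^{N-j}(1+c_j+c_{j-1})\le2\cdot16^N\sum_{j=0}^{N-1}3^j=48^N-16^N .
\]
The bound on the number of samples follows by induction.

Fix the value of $\theta$. Let $e_{i,N}$ be the maximum of $(\E\|\hat C_{i,N}(h)-C_i(h)\|^2)^{1/2}$ over the corresponding histories $h$ of positive $\QQ$-probability. We have $e_{\ell+1,N}=0$ and $e_{i,0}\le1$. Let $i\le\ell$ and $N\ge1$. The expectations of the $D_j$ telescope, so
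\[
\E\,\hat C_{i,N}(h)=\E\,F_i\big(H,\hat C_{i+1,N-1}(H)\big).
\]
By~\eqref{bellman} and Lemma~\ref{lipschitz}, the bias has norm at most $\sqrt2\,e_{i+1,N-1}$. Moreover $\|D_0\|\le1$, and for $j\ge1$ the same lemma gives
\[
(\E\|D_j\|^2)^{1/2}\le\sqrt2\,(e_{i+1,j}+e_{i+1,j-1}).
\]
The norm is Euclidean, so the average of $16^{N-j}$ independent copies of $D_j$ deviates from its mean by at most $4^{j-N}(\E\|D_j\|^2)^{1/2}$ in root mean square. By the triangle inequality,
\[
e_{i,N}\le\sqrt2\,e_{i+1,N-1}+4^{-N}+\sqrt2\sum_{j=1}^{N-1}4^{j-N}(e_{i+1,j}+e_{i+1,j-1}).
\]
Assume that $e_{i+1,j}\le B2^{-j}$ for all $j$, with $B=8^{\ell-i}\ge1$. The three terms on the right are then at most $2\sqrt2\,B2^{-N}$, $\tfrac12B2^{-N}$ and $3\sqrt2\,B2^{-N}$. Since $5\sqrt2+\tfrac12<8$, we get $e_{i,N}\le8B2^{-N}$. Backward induction on $i$ completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{ausubel} L.~M. Ausubel, P.~Cramton, M.~Pycia, M.~Rostek, M.~Weretka, Demand reduction and inefficiency in multi-unit auctions, Review of Economic Studies 81 (2014) 1366--1400.

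\bibitem{milgrom} P.~Milgrom, Putting auction theory to work: the simultaneous ascending auction, Journal of Political Economy 108 (2000) 245--272.

\bibitem{zeroual} J.~Zeroual, M.~Akian, A.~Bechler, M.~Chardy, S.~Gaubert, Optimal strategy against straightforward bidding in clock auctions, arXiv:2512.09788.

\bibitem{branzei} S.~Br\^anzei, M.~Derakhshan, N.~Golrezaei, Y.~Han, Learning and collusion in multi-unit auctions, arXiv:2305.17402.

\bibitem{pt} C.~H. Papadimitriou, J.~N. Tsitsiklis, The complexity of Markov decision processes, Mathematics of Operations Research 12 (1987) 441--450.

\bibitem{ekm} E.~Even-Dar, S.~M. Kakade, Y.~Mansour, Planning in POMDPs using multiplicity automata, arXiv:1207.1388.

\bibitem{gmr} N.~Golowich, A.~Moitra, D.~Rohatgi, Planning in observable POMDPs in quasipolynomial time, arXiv:2201.04735.

\bibitem{kmn} M.~Kearns, Y.~Mansour, A.~Y. Ng, A sparse sampling algorithm for near-optimal planning in large Markov decision processes, Machine Learning 49 (2002) 193--208.

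\bibitem{giles} M.~B. Giles, Multilevel Monte Carlo path simulation, Operations Research 56 (2008) 607--617.

\bibitem{beck} C.~Beck, A.~Jentzen, K.~Kleinberg, T.~Kruse, Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems, arXiv:2303.03390.

\bibitem{gc} D.~A. Goldberg, Y.~Chen, Polynomial time algorithm for optimal stopping with fixed accuracy, arXiv:1807.02227.

\bibitem{ccg} S.~Cetin, Y.~Chen, D.~A. Goldberg, Online stochastic packing and combinatorial allocation with general correlations, arXiv:2508.13458.

\bibitem{amani} A.~AmaniHamedani, A.~Aouad, S.~I\c{s}{\i}k, T.~Kesselheim, A.~Saberi, Bayesian optimal stopping: invincible prophets and achievable philosophers, arXiv:2611.26829.

\bibitem{fll} W.~Feng, L.~Liu, T.~Liu, On deterministically approximating total variation distance, arXiv:2309.14696.

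\bibitem{tv} A.~Bhattacharyya, S.~Gayen, K.~S. Meel, D.~Myrisiotis, A.~Pavan, N.~V. Vinodchandran, Total variation distance for product distributions is \#P-complete, arXiv:2405.08255.

\bibitem{knr} I.~Kremer, N.~Nisan, D.~Ron, On randomized one-round communication complexity, Computational Complexity 8 (1999) 21--49.

\bibitem{jsv} M.~Jerrum, A.~Sinclair, E.~Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, Journal of the ACM 51 (2004) 671--697.

\bibitem{jvv} M.~Jerrum, L.~Valiant, V.~Vazirani, Random generation of combinatorial structures from a uniform distribution, Theoretical Computer Science 43 (1986) 169--188.

\end{thebibliography}

\end{document}
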